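\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\WW}{\mathbb W}
\newcommand{\UU}{\mathbb U}
\newcommand{\HH}{\mathbb H}
\newcommand{\YY}{\mathbb Y}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Asymptotics of the discrete log-concave MLE:\\ a short proof and a corrected limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under log-concavity, a probability mass function (pmf) can be estimated by maximum likelihood without tuning parameters. Balabdaoui, Jankowski, Rufibach and Pavlides (2013) stated a pointwise limit theorem for this estimator in the well- and misspecified settings. The limit printed there is known to be incorrect in general. We identify the correct limit and give a short, self-contained proof. It covers every log-concave pmf and every pmf with bounded support, hence all cases of the original theorem, and gives convergence in $\ell_1$. No separate consistency argument or empirical process theory is needed. The printed formula is recovered under a condition on the knots, which we show to be necessary in the well-specified setting.
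\end{abstract}

\section{Introduction}

The maximum likelihood estimator (MLE) of a log-concave density on the real line is well understood. We refer to \citet{DR09} for its characterisation, to \citet{BRW09} for its pointwise limits, and to \citet{CS10} and \citet{DSS11} for its behaviour under misspecification. The MLE $\wh p_n$ of a log-concave pmf on $\ZZ$ was introduced by \citet{W08}, and its asymptotic theory was developed by \citet{BJRP}, henceforth BJRP.

The main result of BJRP is Theorem 4.4 of the arXiv version, whose numbering we follow (Theorem 5 in the journal). It gives a limit law for $\sqrt n(\wh p_n(x)-\wh p_0(x))$, where $\wh p_0$ is the Kullback-Leibler (KL) projection of the true pmf $p_0$. It is stated for log-concave $p_0$ with one-sided support and $x$ between two knots, and for arbitrary $p_0$ with bounded support.

\emph{That theorem is false as printed, and what we prove is its corrected form.} The printed limit is computed separately on each stretch between successive knots. However, neighbouring stretches share an endpoint and interact through it. The error was pointed out by \citet[Section 4]{BDK17}. Their paper, the closest earlier work after BJRP, derives the non-local limit of the least squares estimator of a \emph{convex} pmf with finite support. We are not aware of a corrected theorem for the log-concave MLE. Once locality is lost, an unbounded support leads to an infinite-dimensional limit problem, even for a single point $x$.

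The argument described in BJRP, whose details are in a separate technical report, has several stages. Consistency is proved along the lines of \citet{CS10}. Tightness is then obtained by a technical analysis of the characterisation in the well-specified setting, and by a new basic inequality and empirical process theory in the misspecified setting. We replace all of these by one deterministic inequality. Uniqueness of the limit follows from a summation by parts, and the theorem follows by taking subsequences. The only results quoted are the central limit theorem in Hilbert space and Skorokhod's representation theorem. The restrictions to one-sided support and to finite linear stretches are not needed.

Some of the ideas have earlier sources. Passing to the limit in a characterisation, and showing that the limiting conditions have only one solution, is the scheme of \citet{GJWa,GJWb}, which BJRP also follow. Our deterministic inequality uses convexity of the error between knots of the estimator, as do the Marshall-type inequalities of \citet{DRW07} and \citet{KGS18}. The exponential weight in our summation by parts is borrowed from decay estimates for elliptic equations \citep{A82}.

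Section \ref{sec:lc} contains two elementary lemmas. In Section \ref{sec:asym}, we state the inequality and the limit theorem, and determine when the printed formula is valid. Section \ref{sec:ex} gives a counterexample to that formula in each setting, and Section \ref{sec:disc} is a brief discussion. All proofs are in the Appendix, where Sections \ref{app:lem}--\ref{app:main} form the entire proof of the limit theorem.

\section{Log-concave distributions on the integers}\label{sec:lc}

Intervals are intervals of integers, and $\br z=1+|z|$. We write $[\nabla f](x)=f(x+1)-f(x)$ and $[\Delta f](x)=f(x+1)-2f(x)+f(x-1)$. A pmf $p$ is \emph{log-concave} if its support is an interval on which $\psi=\log p$ is concave. A \emph{knot} of $\psi$ is a point $x$ of the support with $[\Delta\psi](x)<0$. In particular, finite endpoints of the support are knots.

For a sequence $f$ with $\sum_z\br z|f(z)|<\infty$, let
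\[
[Tf](x)=\sum_{y<x}\sum_{z\le y}f(z)=\sum_{z<x}(x-z)f(z),
\]
so that $\Delta Tf=f$. We call $f$ \emph{balanced} if $\sum_z f(z)=\sum_z zf(z)=0$. In that case also
\begin{equation}\label{eq:right}
[Tf](x)=\sum_{z>x}(z-x)f(z).
\end{equation}

The first lemma is a uniform version of the geometric decay of a log-concave pmf.

\begin{lemma}\label{lem:tail}
Let $p$ be a log-concave pmf with a mode at $0$. There are $C<\infty$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:tail}
\br{z-y}\sqrt{p(z)}\le C\theta^{|z-y|}\sqrt{p(y)}\qquad\text{if }0\le y\le z\text{ or }z\le y\le0 .
\end{equation}
Consequently, for each $k\ge0$ there is $C_k<\infty$ such that, if $y$ is the point of an interval $J$ nearest to $0$,
\begin{equation}\label{eq:tailsum}
\sum_{z\in J}\br z^k\sqrt{p(z)}\le C_k\br y^k\sqrt{p(y)}.
\end{equation}
\end{lemma}

\subsection{The Kullback-Leibler projection and the MLE}

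The next lemma serves both the MLE and its target. It is standard \citep[cf.][Theorem 2.4, and Lemmas 2.5 and 3.2 of BJRP]{DR09}, and we include its short proof.

\begin{lemma}\label{lem:proj}
Let $q$ be a pmf with bounded support, and let $I$ be the smallest interval containing that support. There is a unique log-concave pmf $\wh q$ maximising $p\mapsto\sum_z q(z)\log p(z)$, and its support is $I$. Moreover:
\begin{itemize}
\item[(a)] $q-\wh q$ is balanced, and $D_q=T(q-\wh q)$ is nonnegative. If $D_q(x)>0$, then $\log\wh q$ is finite and linear on $\{x-1,x,x+1\}$.
\item[(b)] If $q_1,q_2$ have the same interval $I$ and $v=\log(\wh q_1/\wh q_2)$, then $\sum_I(\wh q_1-\wh q_2)v\le\sum_I(q_1-q_2)v$.
\end{itemize}
\end{lemma}

Let $\bar p_n$ be the empirical pmf of a random sample of size $n$ from $p_0$. The choice $q=\bar p_n$ gives the MLE $\wh p_n$. If $p_0$ has bounded support, the choice $q=p_0$ gives the KL projection $\wh p_0$. If $p_0$ is log-concave, then $\wh p_0=p_0$. We put $\wh\psi_n=\log\wh p_n$ and $\wh\psi_0=\log\wh p_0$, and write $F_0,\wh F_0,\wh F_n$ for the distribution functions of $p_0,\wh p_0,\wh p_n$.

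\section{Asymptotic behaviour of the estimator}\label{sec:asym}

From now on, \emph{$p_0$ is log-concave or has bounded support.} Let $\mc S$ be the support of $\wh p_0$. After a translation, we may assume that $0$ is a mode of $\wh p_0$. The letter $C$ denotes finite constants which depend only on $p_0$ and may change between occurrences.

\subsection{Tightness}

Let $\mc W$ be the separable Hilbert space of sequences $w$ which vanish outside $\mc S$ and satisfy
\[
\|w\|^2=\sum_{z\in\mc S}\frac{w(z)^2}{\br z^2\,\wh p_0(z)}<\infty .
\]
Note that $|w(z)|\le\|w\|\br z\sqrt{\wh p_0(z)}$.

\begin{proposition}\label{prop:bound}
For every pmf $q$ supported on a finite subset of $\mc S$, and every $x\in\ZZ$,
\[
|\wh q(x)-\wh p_0(x)|\le C\,\|q-p_0\|\,\br x^5\sqrt{\wh p_0(x)} .
\]
\end{proposition}

The exponent $5$ plays no special role, and any polynomial factor would do. Since $\mathrm E\|\bar p_n-p_0\|^2\le C/n$, the proposition gives consistency, the rate $\sqrt n$ and control of the tails at once.

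\subsection{Pointwise asymptotics in both settings}

Let $\UU$ be a standard Brownian bridge and $\WW(z)=\UU(F_0(z))-\UU(F_0(z-1))$. With $D_0=T(p_0-\wh p_0)$, define
\[
\mc K=\{\text{knots of }\wh\psi_0\}\cup(\ZZ\setminus\mc S),\qquad \mc E=\{x\in\ZZ:D_0(x)=0\}.
\]
If $p_0$ is log-concave, then $\mc E=\ZZ$. Otherwise, we still have $\mc K\subset\mc E$ by Lemma \ref{lem:proj}(a).

\begin{definition}\label{def:sol}
Let $w\in\mc W$, and let $g$ be a sequence vanishing outside $\mc S$ such that $\wh p_0g^2$ grows at most polynomially. We call $g$ a \emph{solution for $w$} if $w-\wh p_0g$ is balanced and the \emph{gap} $D=T(w-\wh p_0g)$ satisfies
\begin{equation}\label{eq:sol}
\begin{cases}
D=0&\text{on }\mc K,\\
\Delta g=0&\text{outside }\mc E,\\
D\ge0,\quad\Delta g\le0,\quad D\,\Delta g=0&\text{on }\mc E\setminus\mc K.
\end{cases}
\end{equation}
\end{definition}

For bounded $\mc S$, these are the optimality conditions of a weighted least squares problem (Corollary \ref{cor:local}). For unbounded $\mc S$ the sum of squares need not be finite, but the conditions still determine $g$.

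\begin{proposition}\label{prop:unique}
There is $\rho\in(0,1)$, depending only on $p_0$, such that any solutions $g,g'$ for $w,w'\in\mc W$ satisfy
\[
\sum_{z\in\mc S}\rho^{|z|}\,\wh p_0(z)\,(g(z)-g'(z))^2\le3\sum_{z\in\mc S}\rho^{|z|}\,\frac{(w(z)-w'(z))^2}{\wh p_0(z)} .
\]
In particular, there is at most one solution for each $w$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that $p_0$ is log-concave or has bounded support. Almost surely, there is a unique solution $g^*$ for $\WW$. With $\HH=T(\wh p_0g^*)$,
\[
\sqrt n(\wh p_n-\wh p_0)\dto\Delta\HH\quad\text{in }\ell_1(\ZZ),\qquad
\sqrt n(\wh F_n-\wh F_0)\dto\nabla\HH\quad\text{in }\ell_\infty(\ZZ),
\]
and, for every $x\in\mc S$,
\[
\sqrt n(\wh\psi_n(x)-\wh\psi_0(x))\dto\frac{[\Delta\HH](x)}{\wh p_0(x)} .
\]
These convergences hold jointly.
\end{theorem}

The gap of $g^*$ is $\YY-\HH$, where $\YY=T\WW$. Thus $\HH$ is an envelope-type process, as in BJRP, except that the sums start at $-\infty$ and the conditions are imposed on the whole support.

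\subsection{Localisation of the limit}

For an interval $\{r,\ldots,s-1\}\subset\mc S$, let $g_{r,s}$ be the unique minimiser of
\[
\Phi(g)=\sum_{z=r}^{s-1}\wh p_0(z)\Bigl(g(z)-\frac{\WW(z)}{\wh p_0(z)}\Bigr)^2
\]
over the closed convex cone given by the following constraints at the points $r<x<s-1$: $[\Delta g](x)\le0$ if $x\in\mc E\setminus\mc K$, and $[\Delta g](x)=0$ if $x\notin\mc E$. Consider the assertion that, for all $r\le x<s$,
\begin{equation}\label{eq:local}
\begin{gathered}
\sqrt n(\wh p_n(x)-\wh p_0(x))\dto\wh p_0(x)g_{r,s}(x),\qquad
\sqrt n(\wh\psi_n(x)-\wh\psi_0(x))\dto g_{r,s}(x),\\
\sqrt n(\wh F_n(x)-\wh F_0(x))\dto\UU(F_0(r-1))+\sum_{z=r}^x\wh p_0(z)g_{r,s}(z).
\end{gathered}
\end{equation}
Theorem 4.4 of BJRP asserts \eqref{eq:local} when $r<s$ are successive knots of $\wh\psi_0$, with $s$ raised by one if it is the right endpoint of $\mc S$. The last limit is asserted there for log-concave $p_0$ only. Such a pair has $r,s\in\mc K$, but two further points are needed.

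\begin{corollary}\label{cor:local}
If $r-1,r,s-1,s\in\mc K$, then $g^*=g_{r,s}$ on $\{r,\ldots,s-1\}$, and \eqref{eq:local} holds.
\end{corollary}

For bounded support, the corollary always applies with $\{r,\ldots,s-1\}=\mc S$. For strictly log-concave $p_0$, such as the binomial or Poisson, it applies to each single point. Its analogue for convex least squares is due to \citet[Section 4.2]{BDK17}. In the well-specified setting, the corollary contains every case in which the printed theorem is true.

\begin{proposition}\label{prop:sharp}
Let $p_0$ be log-concave and $r,s\in\mc K$. Then \eqref{eq:local} holds if and only if $r-1,s-1\in\mc K$.
\end{proposition}

\section{Two examples}\label{sec:ex}

In both examples, $\wh p_0$ is constant on $\{0,1,2\}$ and $\mc K=\ZZ\setminus\{1\}$. The points $0$ and $2$ are successive knots, and $2$ is internal. The problem defining $g_{0,2}$ has no constraints, so the printed theorem gives $\WW(1)$ as the limit of $\sqrt n(\wh p_n(1)-\wh p_0(1))$. On the other hand, the gap $D$ of $g^*$ vanishes except at $1$. Hence
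\[
[\Delta\HH](1)=\WW(1)+2D(1),\qquad \wh p_0(1)[\Delta g^*](1)=[\Delta\WW](1)-6D(1).
\]

\paragraph{The well-specified setting.}
Let $c=1/(1+e)$, $p_0(0)=c$, and $p_0(z)=c/(z-1)!$ for $z\ge1$. By \eqref{eq:sol}, $D(1)=([\Delta\WW](1))_+/6$. The true limit is therefore
\[
\WW(1)+\tfrac13\bigl(\WW(0)-2\WW(1)+\WW(2)\bigr)_+ ,
\]
which has positive mean.

The failure can also be seen without any of our results. Applied to the pairs $(0,2)$ and $(2,3)$, the printed theorem gives the limit $N(0,(1-c)/c)$ for $\sqrt n(\wh\psi_n(x)-\wh\psi_0(x))$ at each of $x=0,1,2$. Let $(Z_0,Z_1,Z_2)$ be a joint limit along a subsequence. Concavity of $\wh\psi_n$ gives $2Z_1\ge Z_0+Z_2$. Equal means force equality, and equal variances then force $Z_0=Z_1=Z_2$. Along this subsequence, the limit of $\sqrt n(\wh F_n(1)-F_0(1))$ is $2cZ_0$, with variance $4c(1-c)$. This contradicts the variance $2c(1-2c)$ given by the same theorem.

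\paragraph{The misspecified setting.}
On $\{0,1,2,3\}$, let $p_0=(5,2,5,2)/14$ and $p^*=(4,4,4,2)/14$. For any log-concave pmf $p$ with this support,
\[
\sum p_0\log(p/p^*)=\sum p^*\log(p/p^*)+\tfrac1{14}[\Delta\log p](1)\le0 .
\]
Thus $\wh p_0=p^*$ and $D_0(1)=1/14$, so $1\notin\mc E$. Now \eqref{eq:sol} gives $D(1)=[\Delta\WW](1)/6$. The true limit is $(\WW(0)+\WW(1)+\WW(2))/3=-\WW(3)/3$, whose variance is one ninth of that of $\WW(1)$.

\section{Discussion}\label{sec:disc}

The qualitative conclusions of BJRP stand: the rate is $\sqrt n$ in both settings, and the limit is the second difference of an envelope-type process. They extend to geometric tails and to two-sided supports. What changes is the range over which the process is computed. When quantiles of the limit are simulated for confidence intervals, the support may be cut between two adjacent knots, but in general not at an isolated knot.

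Our constants depend on $p_0$, and we make no claim of uniformity. Like BJRP, we do not treat misspecified models with unbounded support.

\appendix
\section{Proofs}

We use summation by parts in the following form. For sequences $h$ and $G$,
\begin{equation}\label{eq:green}
h(x)[\Delta G](x)-G(x)[\Delta h](x)=V(x)-V(x-1),
\end{equation}
where $V(x)=h(x)G(x+1)-h(x+1)G(x)$.

\subsection{The two lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
The ratios $p(z+1)/p(z)$ are nonincreasing on the support, so $p(y+j)\le p(y)p(j)/p(0)$ for $y,j\ge0$. As $p$ is summable, one of these ratios is less than one, so $p(j)$ decays geometrically. The same holds to the left of $0$. This gives \eqref{eq:tail}, the factor $\br{z-y}$ being absorbed by increasing $\theta$. For \eqref{eq:tailsum}, use $\br z\le\br y\br{z-y}$ and sum.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
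Let $L(p)=\sum q\log p$. A log-concave $p$ with $L(p)>-\infty$ is positive on $I$. If it has mass outside $I$, conditioning on $I$ strictly increases $L$. Among log-concave pmfs on $I$, a lower bound on $L$ bounds $\log p$ from below at the endpoints of $I$, and so on all of $I$ by concavity. A maximiser $\wh q$ therefore exists by compactness.

Suppose that $\log\wh q+\lambda t$ is concave on $I$ for small $\lambda>0$. Differentiating $L(\wh qe^{\lambda t}/\sum\wh qe^{\lambda t})$ at $\lambda=0$ gives
\begin{equation}\label{eq:foc}
\sum_I(q-\wh q)\,t\le0 .
\end{equation}
Adding \eqref{eq:foc} for $(q_1,-v)$ and $(q_2,v)$ proves (b). The case $q_1=q_2$ gives uniqueness.

The choices $t(z)=\pm z$ show that $q-\wh q$ is balanced. By the definition of $T$ and \eqref{eq:right}, $D_q$ then vanishes at and beyond the endpoints of $I$. The choice $t(z)=-(x-z)_+$ gives $D_q(x)\ge0$. If $x$ is a knot, then $t(z)=(x-z)_+$ is also allowed, so $D_q(x)=0$. This proves (a).
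\end{proof}

\subsection{Proof of Proposition \ref{prop:bound}}

Write $\eps=\|q-p_0\|$. Both sides of the inequality vanish outside $\mc S$, so let $x\in\mc S$.

\paragraph{Bounded support.}
If $q$ vanishes at an endpoint of $\mc S$, then $\eps\ge1/C$ and the claim is trivial. Otherwise, let $v=\log(\wh q/\wh p_0)$, and let $y$ maximise $|v|$ on $\mc S$. All terms on the left in Lemma \ref{lem:proj}(b) are nonnegative. Keeping the one at $y$ gives $|\wh q(y)-\wh p_0(y)|\le\sum|q-p_0|\le C\eps$. Since $|\wh q-\wh p_0|=\max(\wh q,\wh p_0)(1-e^{-|v|})$,
\[
|\wh q(x)-\wh p_0(x)|\le1-e^{-|v(y)|}\le\frac{|\wh q(y)-\wh p_0(y)|}{\wh p_0(y)}\le C\eps .
\]
This suffices, as $\mc S$ is finite.

\paragraph{Log-concave $p_0$: upper bound.}
Put $u=\wh q/p_0$ on $\mc S$. By Lemma \ref{lem:proj}(a), $\log\wh q$ is linear between successive zeros of $D_q$ in the support of $\wh q$, so $\log u$ is convex there.

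Suppose that $u(x)>1$. Let $a\le x\le b$ be the nearest zeros of $D_q$, with $a=b=x$ if $D_q(x)=0$. By convexity, $u\ge u(x)$ throughout one of the intervals $[a,x]$ and $[x,b]$. Call it $J$, and let $t(z)=\br{z-x}\mathbf 1_J(z)$. Then $\Delta t\ge0$ except at $a$ or $b$, where $D_q=0$. Hence
\[
\sum t\,(q-\wh q)=\sum t\,\Delta D_q=\sum D_q\,\Delta t\ge0 .
\]
Let $y$ be the point of $J$ nearest to $0$. Using $1\le t(z)\le\br x\br z$ on $J$, and then \eqref{eq:tailsum},
\[
(u(x)-1)\,p_0(y)\le\sum t\,(\wh q-p_0)\le\sum t\,(q-p_0)\le C\eps\br x\br y^2\sqrt{p_0(y)} .
\]
As $|y|\le|x|$ and $p_0(y)\ge p_0(x)$, we obtain, for every $x$,
\begin{equation}\label{eq:upper}
\wh q(x)-p_0(x)\le C\eps\br x^3\sqrt{p_0(x)} .
\end{equation}
Both pmfs have mass one, so
\begin{equation}\label{eq:l1}
\sum|\wh q-p_0|=2\sum(\wh q-p_0)_+\le C\eps .
\end{equation}

\paragraph{Log-concave $p_0$: lower bound.}
The case $x=0$ follows from \eqref{eq:l1}, so by reflection we may take $x\ge1$. Let $a$ be the largest zero of $D_q$ in $[0,x-1]$. By \eqref{eq:right}, the equation $D_q(a)=0$ reads
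\[
(p_0-\wh q)(a+1)=\sum_{z>a+1}(z-a)(\wh q-p_0)(z)+\sum_{z>a}(z-a)(p_0-q)(z).
\]
By \eqref{eq:upper} and \eqref{eq:tailsum}, this is at most $C\eps\br{a+1}^4\sqrt{p_0(a+1)}$. If there is no such zero, put $a=0$; the same bound on $(p_0-\wh q)(a+1)$ then follows from \eqref{eq:l1}. Together with \eqref{eq:upper}, this gives
\[
u(a)\le1+\eta,\qquad u(a+1)\ge1-\eta,\qquad\text{where }\eta=C\eps\br x^4/\sqrt{p_0(x)} .
\]
It remains to show that $u(x)\ge1-2x\eta$. This is clear if $\eta\ge1$ or $x=a+1$. Otherwise $D_q>0$ on $[a+1,x-1]$, so $\log u$ is finite and convex on $[a,x]$. Since $(1-\eta)/(1+\eta)\ge(1-\eta)^2$,
\[
u(x)\ge u(a+1)\Bigl(\frac{u(a+1)}{u(a)}\Bigr)^{x-a-1}\ge(1-\eta)^{2x}\ge1-2x\eta .
\]
This completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:unique}}\label{app:unique}

Let $D,D'$ be the gaps. Put $h=g-g'$ and $G=D'-D=Tf$, where $f=\wh p_0h-(w-w')$ is balanced. On $\mc S$, define
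\[
\alpha=\wh p_0h^2,\qquad\beta=(w-w')^2/\wh p_0,\qquad\gamma=\alpha+\beta,
\]
and extend these by zero. They grow at most polynomially, and $|f|\le\sqrt{2\wh p_0\gamma}$.

We have $G\,\Delta h\le0$ everywhere. Indeed, by \eqref{eq:sol}, $G=0$ on $\mc K$, $\Delta h=0$ outside $\mc E$, and $G\,\Delta h=D'\Delta g+D\Delta g'\le0$ on $\mc E\setminus\mc K$. Thus \eqref{eq:green} gives
\begin{equation}\label{eq:energy}
V(x)-V(x-1)\ge h(x)f(x)\ge\alpha(x)-\sqrt{\alpha(x)\beta(x)}\ge\tfrac12(\alpha(x)-\beta(x)).
\end{equation}

Next, let $\theta$ be given by Lemma \ref{lem:tail} for $\wh p_0$. For $x\ge0$, by \eqref{eq:right},
\[
V(x)=\sum_{z>x}\bigl\{(z-x-1)h(x)-(z-x)h(x+1)\bigr\}f(z).
\]
For $y\in\{x,x+1\}$ and $z>x$ we have $z-x\le\br{z-y}$, so \eqref{eq:tail} gives
\[
(z-x)|h(y)f(z)|\le C\theta^{z-y}\sqrt{\alpha(y)\gamma(z)}\le C\theta^{z-y}(\gamma(y)+\gamma(z)).
\]
Summing over $z$,
\begin{equation}\label{eq:flux}
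|V(x)|\le C\sum_z\theta^{|z-x|}\gamma(z).
\end{equation}
For $x<0$ the same bound follows from the definition of $T$ in place of \eqref{eq:right}.

Finally, let $\sqrt\theta\le\rho<1$, so that $\rho^{|x|}\theta^{|z-x|}\le\rho^{|z|}\theta^{|z-x|/2}$. Multiply \eqref{eq:energy} by $\rho^{|x|}$ and sum. All series converge absolutely, and \eqref{eq:flux} yields
\begin{align*}
\tfrac12\sum_x\rho^{|x|}(\alpha-\beta)(x)&\le\sum_x(\rho^{|x|}-\rho^{|x+1|})V(x)\\
&\le(1-\rho)\sum_x\rho^{|x|-1}|V(x)|\le C(1-\rho)\sum_z\rho^{|z|}(\alpha+\beta)(z),
\end{align*}
with $C$ independent of $\rho$. Choose $\rho$ with $C(1-\rho)\le1/4$ and rearrange.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The process $\WW_n=\sqrt n(\bar p_n-p_0)$ is a normalised sum of centred i.i.d.\ elements of $\mc W$, with second moment at most $\sum_{\mc S}p_0(z)/(\br z^2\wh p_0(z))<\infty$. In a separable Hilbert space, such sums converge in distribution to the centred Gaussian element with the same covariance \citep[Section 1.8]{VW96}. Hence $\WW_n\dto\WW$ in $\mc W$. By Skorokhod's theorem \citep[Theorem 6.7]{B99}, there are versions with the same individual laws such that $\|\WW_n-\WW\|\to0$ almost surely. As $\wh p_n$ is a function of $\WW_n$, we may use these versions. Fix an outcome for which the convergence holds.

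Let $\wh\WW_n=\sqrt n(\wh p_n-\wh p_0)$. By Proposition \ref{prop:bound},
\[
|\WW_n(z)|+|\wh\WW_n(z)|\le C\sup_m\|\WW_m\|\,\br z^5\sqrt{\wh p_0(z)},
\]
and the right side is summable against any polynomial. Thus every subsequence has a further subsequence along which $\wh\WW_n\to\wh p_0g$ pointwise and in $\ell_1$, where $g$ vanishes outside $\mc S$ and $\wh p_0g^2$ grows at most polynomially. We work along it and show that $g$ is a solution for $\WW$.

Write $D_n=T(\bar p_n-\wh p_n)$. The sequences $\WW_n-\wh\WW_n$ are balanced by Lemma \ref{lem:proj}(a). By dominated convergence, $\WW-\wh p_0g$ is balanced and
\[
\sqrt n(D_n-D_0)=T(\WW_n-\wh\WW_n)\to T(\WW-\wh p_0g)=:D
\]
pointwise. Differentiability of the logarithm gives $g_n:=\sqrt n(\wh\psi_n-\wh\psi_0)\to g$ pointwise on $\mc S$. Each line of \eqref{eq:sol} now follows from Lemma \ref{lem:proj}(a).
\begin{itemize}
\item[--] If $x\in\mc K$, then for large $n$ the function $\wh\psi_n$ is not both finite and linear on $\{x-1,x,x+1\}$. So $D_n(x)=0=D_0(x)$, and $D(x)=0$.
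\item[--] If $x\notin\mc E$, then $D_0(x)>0$, and $D_n(x)>0$ for large $n$. So $[\Delta\wh\psi_n](x)=0=[\Delta\wh\psi_0](x)$, and $[\Delta g](x)=0$.
\item[--] If $x\in\mc E\setminus\mc K$, then $D_0(x)=[\Delta\wh\psi_0](x)=0$. So for large $n$, $\sqrt n(D_n-D_0)(x)\ge0$, $[\Delta g_n](x)\le0$, and their product is zero. These relations pass to the limit.
\end{itemize}
A solution for $\WW$ therefore exists. It is unique by Proposition \ref{prop:unique}, so the full sequences converge: $\wh\WW_n\to\wh p_0g^*=\Delta\HH$ in $\ell_1$, and $g_n\to g^*$ pointwise on $\mc S$. Taking partial sums gives the uniform limit $\nabla\HH$.

Finally, nothing depends on the versions chosen. The argument produces a solution for every $w$ which is a limit of possible values of $\WW_1,\WW_2,\ldots$. Such $w$ form a closed set of full measure for the law of $\WW$, and on it each coordinate of the solution is continuous in $w$ by Proposition \ref{prop:unique}.\qed

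\subsection{Localisation}

\begin{proof}[Proof of Corollary \ref{cor:local}]
By \eqref{eq:sol}, $g^*$ satisfies the constraints defining $g_{r,s}$. Let $g$ be any other function satisfying them, let $h=g-g^*$, and let $D$ be the gap of $g^*$. Since $D$ vanishes at $r-1,r,s-1,s$, \eqref{eq:green} gives
\[
\sum_{z=r}^{s-1}h(z)[\Delta D](z)=\sum_{r<x<s-1}D(x)[\Delta h](x)\le0,
\]
each term on the right being nonpositive by \eqref{eq:sol}. As $\Delta D=\WW-\wh p_0g^*$, it follows that $\Phi(g)-\Phi(g^*)\ge\sum_{z=r}^{s-1}\wh p_0(z)h(z)^2$. Hence $g^*=g_{r,s}$ on the interval. Also $[\nabla D](r-1)=0$, so $[\nabla\HH](r-1)=\UU(F_0(r-1))$. Theorem \ref{thm:main} now gives \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Only necessity remains. By Proposition \ref{prop:unique} and the Cauchy-Schwarz inequality, the gaps of two solutions satisfy
\begin{equation}\label{eq:gap}
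|D(x)-D'(x)|\le C_x\|w-w'\|,
\end{equation}
where $C_x<\infty$ because $\rho\ge\sqrt\theta$ makes $\sum_z(x-z)^2\rho^{-|z|}p_0(z)$ finite. Let $D$ be the gap of $g^*$. It is nonnegative as $\mc E=\ZZ$, and each $D(x)$ is integrable by \eqref{eq:gap} with $w'=0$.

Let $t$ be the affine function with $t(r)=1$ and $t(s)=-1$. Adding a multiple of $t$ preserves the constraints on $g_{r,s}$, so $\sum_{z=r}^{s-1}t\,(\WW-p_0g_{r,s})=0$. On the other hand, \eqref{eq:green} and $D(r)=D(s)=0$ give
\[
\sum_{z=r}^{s-1}t\,(\WW-p_0g^*)=D(r-1)+D(s-1).
\]
If \eqref{eq:local} holds, then $g^*(z)$ and $g_{r,s}(z)$ have the same law for each $r\le z<s$. Taking expectations shows that $D(r-1)=D(s-1)=0$ almost surely.

It therefore suffices to show that $P(D(y)>0)>0$ for $y\notin\mc K$. Let $v=\Delta\mathbf 1_{\{y\}}\in\mc W$ and
\[
\xi=\frac{\sum_{\mc S}v\,\WW/p_0}{\sum_{\mc S}v^2/p_0}.
\]
Since $\mathrm{Cov}(\WW(z),\sum_{\mc S}v\,\WW/p_0)=v(z)$, the Gaussian variable $\xi$ is nondegenerate and independent of $\WW-\xi v$. When $\xi\ge0$, the zero sequence is a solution for $\xi v$, with gap $\xi\mathbf 1_{\{y\}}$. On that event \eqref{eq:gap} gives $D(y)\ge\xi-C_y\|\WW-\xi v\|$. By independence, this lower bound is positive with positive probability.
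\end{proof}

\end{document}
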